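# WHEN PREFERENCES CAN REPLACE NUMERICAL FEEDBACK IN COMBINATORIAL BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In contextual combinatorial dueling bandits, a learner plays two super arms of size $k$ and observes $k$ pairwise preferences. We compare this feedback with semi-bandit feedback, which reveals the scores of the played arms up to Gaussian noise and one unknown common offset. Suppose that the score function lies in a finite class $\mathcal F$ with values in $[0,B]$, that rounds are i.i.d., and that the arms' contexts form independent groups of size at most $m$. For $k>m$, we give a black-box reduction, *SimCDB*, that turns any semi-bandit algorithm with regret $R$ into a dueling algorithm with regret $7R+O(kB\log(2|\mathcal F|/\delta))$, with probability $1-\delta$. The semi-bandit guarantee must hold with failure probability polynomially small in $\delta/(2kT|\mathcal F|)$. A converse reduction also holds. Both requirements are necessary. For $k\le m$, logarithmic semi-bandit regret can coexist with dueling regret $\Omega(\sqrt{kT})$, and even for independent arms the failure probability must in general be polynomially small in $1/|\mathcal F|$. Thus, for independent arms, the two kinds of feedback become equivalent in this sense exactly at $k=2$.

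## 1 INTRODUCTION

*Combinatorial bandits* usually assume that every selected arm returns a numerical reward (Qin et al., 2014; Qin & Zhang, 2026). Human raters often find comparisons easier than numbers. This motivated the *combinatorial dueling bandit (CDB)* model of Anonymous (n.d.), in which two super arms are compared arm by arm. That work proves $\widetilde O(\sqrt{kT})$ regret bounds for linear and neural scores, and attributes their looseness relative to semi-bandit bounds to the weaker feedback.

Whether the feedback really is weaker cannot be decided by comparing $\sqrt T$ upper bounds. Many problems admit much smaller regret with numerical feedback, because playing good arms also reveals their scores (Bastani et al., 2021). An ordinary dueling learner lacks this benefit. To avoid regret it must compare the best arm with itself, and then it learns nothing.

A super arm, however, can be compared with a *permutation of itself*, which is informative and costs nothing extra. We show that this closes the gap for every finite class of bounded scores, provided rounds are i.i.d. and the super arm is larger than any group of dependent arms. Write $m$ for the largest group size. Our contributions are as follows.

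1. **A reduction for $k>m$ (Theorem 1).** SimCDB (**Sim**ulation-based **C**ombinatorial **D**ueling **B**andits) runs any semi-bandit algorithm that tolerates an unknown common offset. It preserves that algorithm's high-confidence regret on each instance, up to a factor of 7 and an additive $O(kB\log(2|\mathcal F|/\delta))$. It does not need the context distribution.

2. **A converse (Theorem 2).** Dueling algorithms can likewise be run on numerical feedback. For $k>m$, the two minimax regrets therefore agree up to a constant factor, an additive term and a change of confidence level.

3. **Necessity (Theorems 3 and 4).** No such reduction exists for $k\le m$, which includes ordinary contextual dueling bandits. The dependence of the confidence level on $|\mathcal F|$ is also unavoidable.

The main difficulty is that numerical feedback puts arms from *different rounds* on one scale. A duel relates only arms of the same round, and a context may never recur. We construct a common scale from a rank-weighted average over a super arm. Its fluctuation between rounds is controlled by the differences within that super arm, and duels measure these differences (Lemma 2).

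The results are statistical: SimCDB enumerates $\mathcal F$, so it is not computationally efficient for large classes. Appendix A discusses earlier reductions and the sources of our tools.

## 2 PROBLEM SETTING

**Contexts and rewards.** In each round the learner observes contexts $X=(x_1,\dots,x_N)\in\mathcal X^N$. A super arm is a set $S\subseteq[N]$ of size $k$. Under a score function $r$, its reward and gap are
$$f(S,r;X)=\sum_{i\in S}r(x_i),\qquad \Delta_r(S;X)=\max_{|S'|=k}f(S',r;X)-f(S,r;X).$$
An *instance* is an unknown pair $(r^*,\mathcal D)$ of a score function and a distribution on $\mathcal X^N$.

**Assumption 1.** *The instance has three properties.*

- *$r^*$ belongs to a known finite class $\mathcal F$ of measurable functions $\mathcal X\to[0,B]$.*
- *The vectors $X$ of different rounds are independent with law $\mathcal D$.*
- *The arms can be partitioned into groups of size at most $m$, such that the contexts of different groups are mutually independent.*

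The bound $m$ is known, but the partition need not be. Dependence inside a group is arbitrary, and arms may have different distributions. Independent arms correspond to $m=1$.

**Preference feedback.** A *dueling algorithm* selects two super arms $S^1,S^2$, which may overlap, and a bijection between them. Independently for each matched pair $(i,j)$, it observes a Bernoulli variable with mean $\mu(r^*(x_i)-r^*(x_j))$, where $\mu(a)=1/(1+e^{-a})$. Let $\kappa=\dot\mu(B)$. Then $\dot\mu\ge\kappa$ on $[-B,B]$, and $\kappa B^2=(B/2)^2/\cosh^2(B/2)\le1$.

**Numerical feedback.** A *semi-bandit algorithm* selects one super arm $S$. For $i\in S$ it observes $r^*(x_i)+b+\sigma\xi_i$, where $\sigma>0$ is known and the $\xi_i$ are independent standard Gaussians. The offset $b$ is a single unknown number, fixed for all rounds, with $|b|\le B_T:=B\log_2(2T)$. We include it because preferences do not change when a constant is added to all scores.

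**Performance measure.** The regret $Reg_T$ of a semi-bandit algorithm is the sum of $\Delta_{r^*}(S;X)$ over $T$ rounds. For a dueling algorithm it is the sum of $\frac12[\Delta_{r^*}(S^1;X)+\Delta_{r^*}(S^2;X)]$, the average regret of the CDB model.

Throughout, $\delta\in(0,1)$ and $H=\log(2kT|\mathcal F|/\delta)$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 SIMULATING NUMERICAL FEEDBACK WITH DUELS

In this section $k>m$. Put
$$K=k-m,\qquad \gamma=k/K,\qquad \Gamma=m\gamma^4 .$$
Then $\Gamma\le m(m+1)^4$, and $\Gamma\le16m$ when $k\ge2m$. In particular, $\Gamma\le16$ for independent arms.

### 3.1 THE SIMCDB ALGORITHM

**Index rules.** A function $u:\mathcal X\to\mathbb R$ ranks the arms by decreasing $u(x_i)$, with ties broken by arm number. Let $x_{(1)},x_{(2)},\dots$ be the ranked contexts, and let $\mathrm{Top}_u(X)$ be the first $k$ arms. The *level* of a function $g$ under this rule is
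$$L_u(X,g)=\sum_{j\ge1}w_j\,g(x_{(j)}),\qquad w_j=\frac{2(K+1-j)_+}{K(K+1)} .$$
The weights sum to one and are at most $2\gamma/k$. Consecutive weights differ by at most $2\gamma^2/k^2$.

**Epochs and rounding.** The algorithm spends two dueling rounds on each step $t$ of a semi-bandit algorithm $\mathcal A$. Epoch $j\ge0$ consists of the steps $I_j=\{2^j,\dots,2^{j+1}-1\}$. Let $P_t=I_{j-1}$ for $t\in I_j$ with $j\ge1$, and let $P_1=\{1\}$. For $p\in[0,1]^N$ with sum $k$, $\mathrm{Round}(p)$ is a random super arm with inclusion probabilities $p$, constructed in Lemma 4.

---

**Algorithm 1** Simulation-based Combinatorial Dueling Bandits (SimCDB)

---

Set $q_1(r)=1$ for all $r\in\mathcal F$. For $t=1,\dots,T$:

1. Set $u_t=\sum_rq_t(r)\,r$, and define $p_t(X)=\operatorname{avg}_{s\in P_t}\mathbf 1_{\mathrm{Top}_{u_s}(X)}$.
2. In round $2t-1$, pass the contexts $X_t$ to $\mathcal A$ and obtain its super arm $S_t$. Play $S_t$ against $\mathrm{Round}(p_t(X_t))$ with a uniformly random bijection.
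3. In round $2t$, observe $X'_t$. Play $\mathrm{Top}_{u_t}(X'_t)$ against $\mathrm{Round}(p_t(X'_t))$ with a uniformly random bijection.
4. Draw $r_t\in\mathcal F$ with probability proportional to the square root of the likelihood of all preferences so far.
5. Set $c_1=0$, and for $t\ge2$ set $c_t=\operatorname{avg}_{s\in P_t}\,[c_s+L_{u_s}(X_t,r_s-r_t)]$.
6. For $i\in S_t$, give $\mathcal A$ the value $r_t(x_{t,i})+c_t+\sigma\xi_{t,i}$, with fresh Gaussian noise.
7. Update
$$q_{t+1}(r)=q_t(r)\Big(1+\frac{f(S_t,r;X_t)-f(\mathrm{Top}_{u_t}(X_t),r;X_t)}{3kB}\Big).$$

---

Lines 1 and 7 produce index rules whose regret is comparable to that of $\mathcal A$. The rules of one epoch serve as the opponent in the next. The first duel measures the arms chosen by $\mathcal A$ against this opponent. The second measures the new rule against it, which lets line 5 carry the scale between epochs.

### 3.2 REGRET ANALYSIS

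The first lemma shows that index rules can follow an arbitrary algorithm.

**Lemma 1.** *For every run of Algorithm 1 and every $r\in\mathcal F$,*
$$\sum_{t=1}^T\Delta_r(\mathrm{Top}_{u_t}(X_t);X_t)\le2\sum_{t=1}^T\Delta_r(S_t;X_t)+\tfrac92kB\log|\mathcal F|.$$

The second lemma is the only place where independence between groups is used. Let $v_u(X,g)$ be the variance of $g(x_i)$ for $i$ uniform in $\mathrm{Top}_u(X)$. Write $\ell_u(g)$ and $\bar v_u(g)$ for the means of $L_u(X,g)$ and $v_u(X,g)$ over $X\sim\mathcal D$.

**Lemma 2.** *Let Assumption 1 hold with $k>m$. For every $u$, every $g$ with $\sup g-\inf g\le1$, and $0\le\lambda\le1/66$,*
$$\log\mathbb E\exp\Big(\frac{\lambda k}{\Gamma}\big(L_u(X,g)-\ell_u(g)\big)^2\Big)\le34\lambda\,\bar v_u(g).$$

As a result, the values given to $\mathcal A$ have a total squared bias that does not grow with $T$, up to one common offset.

**Lemma 3.** *Let Assumption 1 hold with $k>m$. With probability at least $1-2\delta$, there is a number $b$ with $|b|\le B_T$ such that*
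$$\sum_{t=1}^T\sum_{i\in S_t}\big(r_t(x_{t,i})+c_t-r^*(x_{t,i})-b\big)^2\le\frac{C\Gamma}{\kappa}\log\frac{|\mathcal F|}{\delta}.$$

**Theorem 1** (SimCDB). *There is an absolute constant $C$ for which the following holds. Fix an instance satisfying Assumption 1 with $k>m$, and let*
$$\delta'=\exp\Big(-C\Big(1+\frac{\Gamma}{\kappa\sigma^2}\Big)H\Big).$$
*Suppose that on this instance, for every offset $|b|\le B_T$, the semi-bandit algorithm $\mathcal A$ has $Reg_T\le R$ with probability at least $1-\delta'$. Then, with probability at least $1-\delta$, SimCDB satisfies*
$$Reg_{2T}\le7R+CkB\log(2|\mathcal F|/\delta).$$

The bound $R$ may depend on the instance and need not be known. No eluder dimension, gap or diversity condition is assumed. For independent arms and $\sigma^2\ge1/\kappa$, the exponent in $\delta'$ is at most an absolute multiple of $H$, for all $k\ge2$ and all $N$.

**Remark 1** (Infinite classes). Suppose that $r^*$ is within $1/(kT)$ of some $r^\circ\in\mathcal F$ in sup norm, and that $\mathcal A$ has the required guarantee for $r^\circ$. Since $\log\mu$ is 1-Lipschitz, the likelihood ratio of the $2kT$ preferences under $r^*$ and $r^\circ$ is at most $e^4$. The two regrets differ by at most $4$. So Theorem 1 holds for $r^*$ with failure probability $e^4\delta$ and an extra additive $4$.

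The next corollary applies this to independent continuous contexts, the kind used in the experiments of Anonymous (n.d.), whose guarantee is $\widetilde O(\sqrt T)$.

**Corollary 1.** *Let $k\ge2$. Suppose that rounds are i.i.d., and that the arms are independent with bounded densities on the unit ball of $\mathbb R^d$. Let $r^*(x)=\theta^\top x$, with $\theta$ in a known compact set $\Theta$ that excludes $0$. Then some dueling algorithm has $Reg_T=O(\log(2T)\log(2T/\delta))$ with probability at least $1-\delta$. The constant depends on $d$, $N$, $\Theta$ and the density bound.*

## 4 CONVERSE AND LOWER BOUNDS

### 4.1 THE CONVERSE REDUCTION

**Theorem 2.** *There is a constant $C'$, depending only on $B$ and $\sigma$, and a transformation of dueling algorithms into semi-bandit algorithms with the following property. Fix any $k\ge1$ and an instance satisfying the first two parts of Assumption 1. Suppose that the dueling algorithm has $Reg_T\le R$ with probability at least $1-e^{-C'H}$. Then for every offset $|b|\le B_T$, with probability at least $1-\delta$, the transformed algorithm has*
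$$Reg_T\le2R+CkB\log(2/\delta).$$

Fix any family of instances with a common class $\mathcal F$. Let $\mathcal R^{\rm duel}(\delta)$ be the infimum of all $R$ such that some dueling algorithm has $Reg_T\le R$, with probability at least $1-\delta$, on every instance of the family. Define $\mathcal R^{\rm num}(\delta)$ in the same way for semi-bandit algorithms, uniformly over offsets. Theorems 1 and 2 give the following.

**Corollary 2.** *Suppose that the family satisfies Assumption 1 with $k>m$. There is $C'$, depending only on $B,\sigma,m$, such that for $\delta'=e^{-C'H}$ and $E=CkB\log(2|\mathcal F|/\delta)$,*
$$\mathcal R^{\rm duel}(\delta)\le7\,\mathcal R^{\rm num}(\delta')+E,\qquad \mathcal R^{\rm num}(\delta)\le2\,\mathcal R^{\rm duel}(\delta')+E .$$

### 4.2 BOTH REQUIREMENTS ARE NECESSARY

**Theorem 3** (The condition $k>m$). *Let $k\ge1$, $T\ge\max\{k,2^{16}\}$ and $B=\sigma=1$. There are a context distribution with two independent groups of $k$ arms, and a class with $|\mathcal F|=2$, such that:*

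- *for every $\delta$, some semi-bandit algorithm has $Reg_T\le C\log(2/\delta)$ with probability at least $1-\delta$, for both score functions and every offset;*
- *every dueling algorithm has $\mathbb E\,Reg_T\ge c\sqrt{kT}$ for one of the two score functions.*

With $\delta=1/(kT)$, the conclusion of Theorem 1 would give expected regret $O(\log T)$ for fixed $k$. It therefore fails whenever $k\le m$, whatever constant replaces $\Gamma$.

**Theorem 4** (The confidence level). *Let $n$ be a sufficiently large integer, and let $T=n^4$, $k=2$, $B=2$ and $\sigma=1$. There are five independent arms and a class with $|\mathcal F|=2\cdot4^n$ such that:*

- *for every $\delta$, some semi-bandit algorithm has $Reg_T\le Cn\log(2/\delta)$ with probability at least $1-\delta$, for every $r^*\in\mathcal F$ and every offset;*
- *every dueling algorithm has $Reg_T\ge n^2$ with probability at least $c$, for some $r^*\in\mathcal F$.*

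Suppose the conclusion of Theorem 1 holds on this family with $\delta=c/2$ and some $\delta'$. Then $n^2\le Cn\log(2/\delta')$, so $\log(1/\delta')=\Omega(\log|\mathcal F|)$. Theorem 1 uses $\log(1/\delta')=O(\log|\mathcal F|)$ here, which is optimal up to a constant factor.

## 5 CONCLUSION

For finite classes of bounded scores and i.i.d. rounds, preferences can replace numerical feedback with an unknown offset once the super arm is larger than every group of dependent arms. The cost is a constant factor, an additive term and a stricter confidence level. Neither the size condition nor the stricter confidence level can be dropped. It remains open whether the reduction can be implemented with a regression oracle, and whether it extends to constrained families of super arms.

## A RELATED WORK

**Reductions between feedback models.** Ailon et al. (2014) reduce dueling bandits on a fixed arm set to numerical bandits, with main results for a linear link. We borrow from their Doubler algorithm the idea of taking the opponent from the previous dyadic epoch. Saha & Gaillard (2022) use a reduction for finitely many fixed arms, and Kausik et al. (2024) convert optimistic algorithms to dueling feedback.

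Wang et al. (2023) feed estimated rewards to a reward-based learner, as we do. They bound sample and query complexity, assume bounded eluder dimension, and repeat comparisons against one fixed reference. In our setting a poor reference incurs regret, and no context need be available twice. In the other direction, Kirschner & Krause (2021) run dueling algorithms on confounded numerical observations.

**General score classes.** Ben Yahmed et al. (2026) and Zhang et al. (2026) bound the regret of single duels through localized eluder dimensions. These results concern particular algorithms and complexity measures. Theorem 1 transfers the high-confidence guarantee of any algorithm, including logarithmic ones. Theorem 3 shows that this is impossible for single duels with random contexts.

**Tools.** Lemma 1 is an online counterpart of the representation of allocation rules by priority rules (Border, 1991). Its proof combines approachability (Blackwell, 1956) with the update of Cesa-Bianchi et al. (2007). Boucheron & Thomas (2012) bound the fluctuations of order statistics by their spacings. Lemma 2 develops this idea for grouped, non-identical arms and a function $g$ unrelated to the ranking. Lemma 4 is dependent rounding (Srinivasan, 2001), and Lemma 6 is a sequential form of the tempered-posterior bound of Zhang (2006). The semi-bandit argument in Corollary 1 follows the greedy analysis of Bastani et al. (2021).

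## B AUXILIARY LEMMAS

**Lemma 4.** *For $p\in[0,1]^N$ with sum $k$, there is a random super arm $\mathrm{Round}(p)$ with inclusion probabilities $p$ such that, for all $a\in[0,1]^N$,*
$$\mathbb E\prod_{j\in\mathrm{Round}(p)}(1-a_j)\le\exp\Big(-\sum_jp_ja_j\Big).$$

*Proof.* While $p$ has two fractional coordinates $i,j$, consider the segment through $p$ in direction $e_i-e_j$ inside the cube. Move to one of its endpoints, with probabilities that preserve the mean. Each move makes a coordinate integral, so the process ends at the indicator of a super arm. The function $\prod_j(1-p_ja_j)$ is concave on each such segment, so its expectation never increases. ∎

**Lemma 5.** *Fix $X$, a super arm $S$, a vector $p$ as above, and $g$ with $\sup g-\inf g\le1$. Let*
$$W(S,p;X,g)=\frac1k\sum_{i\in S}\sum_{j=1}^Np_j\,(g(x_i)-g(x_j))^2 .$$
*If $\pi$ is a uniform bijection from $S$ to $\mathrm{Round}(p)$, then*
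$$\mathbb E\exp\Big(-\sum_{i\in S}(g(x_i)-g(x_{\pi(i)}))^2\Big)\le e^{-2W/5}.$$

*Proof.* Carlen et al. (2006) prove that every real $k\times k$ matrix satisfies $|\operatorname{per}M|/k!\le\prod_j(\frac1k\sum_iM_{ij}^2)^{1/2}$. Condition on $\mathrm{Round}(p)$ and take $M_{ij}=e^{-h_{ij}}$, where $h_{ij}=(g(x_i)-g(x_j))^2\le1$. Since $e^{-2h}\le1-\frac45h$ on $[0,1]$, the $j$th factor is at most $1-\frac25\cdot\frac1k\sum_{i\in S}h_{ij}$. Now apply Lemma 4. ∎

**Lemma 6.** *Let $\nu$ be a prior on hypotheses $\vartheta$. Suppose that the data of step $t$ determine functions $\Lambda_t>0$ and $\Phi_t$ such that $\mathbb E[\Lambda_t(\vartheta)e^{\Phi_t(\vartheta)}\mid\text{past}]\le1$ for each $\vartheta$. After seeing these data, draw $\vartheta_t$ with $\nu$-density proportional to $\prod_{s\le t}\Lambda_s$. If $\int\prod_{t\le T}\Lambda_t\,d\nu\ge1/M$ always, then $\sum_t\Phi_t(\vartheta_t)\le\log(M/\delta)$ with probability at least $1-\delta$.*

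*Proof.* Let $Z_t=\int\prod_{s\le t}\Lambda_s\,d\nu$. Averaging first over $\vartheta_t$ gives
$$\mathbb E[Z_te^{\Phi_t(\vartheta_t)}\mid\text{past}]=\int\prod_{s<t}\Lambda_s\cdot\mathbb E[\Lambda_te^{\Phi_t}\mid\text{past}]\,d\nu\le Z_{t-1}.$$
Hence $\mathbb E[Z_T\exp\sum_t\Phi_t(\vartheta_t)]\le1$, and Markov's inequality applies. ∎

**Lemma 7.** *Let $\mathbb P,\mathbb Q$ be laws of a sequential experiment. Suppose they differ only in the conditional laws $\mathbb P_t,\mathbb Q_t$ of one observation per step, and that these are mutually absolutely continuous. Let $\chi_t=\log\int(d\mathbb Q_t/d\mathbb P_t)\,d\mathbb Q_t$ be finite. Then for every event $\mathcal E$ and every $\beta$,*
$$\mathbb Q\Big(\mathcal E\cap\Big\{\sum_t\chi_t\le\beta\Big\}\Big)\le\sqrt{e^\beta\,\mathbb P(\mathcal E)}.$$

*Proof.* Let $Z=d\mathbb Q/d\mathbb P$ and $\mathcal G=\{\sum_t\chi_t\le\beta\}$. Successive conditioning gives $\mathbb E_{\mathbb Q}[Ze^{-\sum_t\chi_t}]=1$. By Cauchy–Schwarz,
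$$\mathbb Q(\mathcal E\cap\mathcal G)^2\le\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal E}/Z]\;\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal G}Z]\le\mathbb P(\mathcal E)\,e^\beta .\qquad∎$$

**Lemma 8.** *Let $Y_t\in[0,M]$ be adapted, with conditional means $y_t$. Each of the following holds with probability at least $1-\delta$:*
$$\sum_tY_t\le1.1\sum_ty_t+11M\log\tfrac1\delta,\qquad\sum_ty_t\le1.1\sum_tY_t+11M\log\tfrac1\delta .$$

*Proof.* By convexity, $\exp\sum_t(\lambda Y_t-(e^\lambda-1)y_t)/M$ has expectation at most one. Apply Markov's inequality with $\lambda=\pm0.1$. ∎

We also use three facts about Bernoulli laws $Q,P$ with means $\mu(a),\mu(a^*)$. Let $h(a)=\log(1+e^a)$, so that $h''=\dot\mu\le1/4$. Direct calculation gives
$$\log\mathbb E_P\sqrt{Q/P}=h\big(\tfrac{a+a^*}2\big)-\tfrac{h(a)+h(a^*)}2\le-\tfrac\kappa8(a-a^*)^2\quad\text{if }|a|,|a^*|\le B,\tag{1}$$
$$\log\mathbb E_Q[Q/P]=h(2a-a^*)-2h(a)+h(a^*)\le\tfrac14(a-a^*)^2,\tag{2}$$
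$$\mathrm{KL}(Q\|P)=h(a^*)-h(a)-h'(a)(a^*-a)\le\tfrac18(a-a^*)^2.\tag{3}$$

## C THEORETICAL ANALYSIS OF SIMCDB

### C.1 PROOF OF LEMMA 1

The super arm $\mathrm{Top}_{u_t}(X_t)$ maximizes $f(\cdot,u_t;X_t)=\sum_rq_t(r)f(\cdot,r;X_t)$. Hence line 7 does not increase the total weight. All weights are positive, so $q_{T+1}(r)\le|\mathcal F|$.

Fix $r$. Let $\alpha_t,\beta_t\in[0,kB]$ be the gaps of $\mathrm{Top}_{u_t}(X_t)$ and $S_t$ under $r$. The update multiplies $q_t(r)$ by $1+z_t$, where $z_t=(\alpha_t-\beta_t)/(3kB)$. We have $|z_t|\le1/3$ and $z_t^2\le(\alpha_t+\beta_t)/(9kB)$. Therefore
$$\log|\mathcal F|\ge\sum_t\log(1+z_t)\ge\sum_t(z_t-z_t^2)\ge\sum_t\frac{2\alpha_t-4\beta_t}{9kB}.\qquad∎$$

### C.2 PROOF OF LEMMA 2

Write $L,\ell,v,\bar v$ without arguments, and note that $v\le1/4$. Let $S=\mathrm{Top}_u(X)$, let $g_i=g(x_i)$, and let $\bar g$ be the average of $g_i$ over $S$.

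**Deleting a group.** For a group $G$, let $L_G$ be the level computed after removing the arms of $G$. At least $K$ arms remain, and $L_G$ depends only on the other groups. Put $D_G=L-L_G$ and $n_G=|G\cap S|$.

An arm with positive weight after the removal has new rank at most $K$. Its old rank is then at most $K+m=k$. So both $L$ and $L_G$ are weighted averages over $S$. Arms of $G$ lose their weight, and every other arm of $S$ gains between $0$ and $2\gamma^2n_G/k^2$. The changes sum to zero, and $\sum_{i\in S}|g_i-\bar g|\le k\sqrt v$. Thus
$$|D_G|\le\frac{2\gamma}k\sum_{i\in G\cap S}|g_i-\bar g|+\frac{2\gamma^2n_G}{k}\sqrt v .$$
Square and sum over groups, using Cauchy–Schwarz within each group and $\sum_Gn_G^2\le mk$:
$$\sum_GD_G^2\le\frac{8m\gamma^2v}k+\frac{8m\gamma^4v}k\le\frac{16\Gamma v}k.\tag{4}$$
The total weight moved is at most $\min\{1,2m\gamma/k\}$. Hence both $|D_G|$ and $D_G^2$ are at most $2\Gamma/k$.

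**The squared deviation.** Let $U=\frac k\Gamma(L-\ell)^2$ and $U_G=\frac k\Gamma(L_G-\ell)^2$. The Efron–Stein inequality gives $\operatorname{Var}L\le\sum_G\mathbb ED_G^2$, so $\mathbb EU\le16\bar v$ by (4). Also
$$U-U_G=\frac k\Gamma D_G\big(2(L-\ell)-D_G\big).$$
The last factor equals $(L-\ell)+(L_G-\ell)$ and has absolute value at most $2$. So $|U-U_G|\le4$. By (4),
$$\sum_G(U-U_G)^2\le\frac{k^2}{\Gamma^2}\cdot\frac{16\Gamma v}k\cdot\frac{8\Gamma U+4\Gamma}k\le32U+64v.\tag{5}$$

**The exponential moment.** We use Theorem 6.6 of Boucheron et al. (2013). It states that if $U$ is a function of independent variables, and each $U_G$ does not depend on the variable indexed by $G$, then
$$\lambda\mathbb E[Ue^{\lambda U}]-\mathbb Ee^{\lambda U}\log\mathbb Ee^{\lambda U}\le\sum_G\mathbb E\big[e^{\lambda U}\phi(-\lambda(U-U_G))\big],\qquad\phi(z)=e^z-z-1 .$$
For $|z|\le1$ we have $\phi(z)\le z^2$. Since $v\le1/4$ and $e^z-1\le ze^z$,
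$$\mathbb E[ve^{\lambda U}]\le\bar v+\tfrac\lambda4\mathbb E[Ue^{\lambda U}].$$
Let $\psi(\lambda)=\log\mathbb Ee^{\lambda U}\ge0$. Substituting (5) and dividing by $e^\psi\ge1$ gives, for $0<\lambda\le1/66$,
$$\lambda\psi'-\psi\le\lambda^2(33\psi'+64\bar v).$$
Divide by $\lambda^2$ and integrate from $0$:
$$\psi(\lambda)/\lambda\le\mathbb EU+33\psi(\lambda)+64\lambda\bar v\le17\bar v+\psi(\lambda)/(2\lambda).$$
Hence $\psi(\lambda)\le34\lambda\bar v$. ∎

### C.3 PROOF OF LEMMA 3

Let $\tau=\sqrt{\kappa/8}$. For $r\in\mathcal F$, the function $g=\tau(r-r^*)$ has $\sup g-\inf g\le2B\tau\le1$. Put $g_t=\tau(r_t-r^*)$. Abbreviate the subscript $u_s$ to $s$, and let $\bar L_t$ and $\bar\ell_t$ be the averages of $L_s$ and $\ell_s$ over $s\in P_t$. The rules $u_s$ with $s\le t$ are determined before step $t$.

**Step 1: what the two duels control.** For a fixed $r$ and the corresponding $g$, define
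$$W_t=W(S_t,p_t(X_t);X_t,g),\qquad W'_t=W(\mathrm{Top}_t(X'_t),p_t(X'_t);X'_t,g),$$
$$U_{t,1}=\tfrac k\Gamma\big(L_t(X'_t,g)-\ell_t(g)\big)^2,\quad U_{t,2}=\tfrac k\Gamma\big(\bar L_t(X'_t,g)-\bar\ell_t(g)\big)^2,\quad U_{t,3}=\tfrac k\Gamma\big(\bar L_t(X_t,g)-\bar\ell_t(g)\big)^2,$$
$$\Phi_t(g)=W_t+W'_t+U_{t,1}+U_{t,2}+U_{t,3}+\bar v_t(g).$$
Let $\Lambda_t(r)$ be the square root of the likelihood ratio of $r$ to $r^*$ on the preferences of step $t$. We claim that, with $\eta=1/500$,
$$\mathbb E[\Lambda_t(r)e^{\eta\Phi_t(g)}\mid\text{past}]\le1.\tag{6}$$

Condition on the past throughout the proof of (6). By (1) and Lemma 5,
$$\mathbb E[\Lambda_t(r)\mid X_t,S_t,X'_t]\le e^{-2(W_t+W'_t)/5}.$$
Let $V=v_t(X'_t,g)+\operatorname{avg}_{s\in P_t}v_s(X'_t,g)$, so that $0\le V\le1/2$. The mean squared difference of two independent variables is at least the sum of their variances. Hence $W'_t\ge kV\ge2V$. Since $\eta\le1/5$ and $\bar v_t(g)\le\mathbb EV$, the left side of (6) is at most
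$$e^{\eta\mathbb EV}\;\mathbb E\exp\big(\eta(U_{t,1}+U_{t,2}+U_{t,3})-\tfrac25V\big).$$
Lemma 2 gives $\mathbb Ee^{4\eta U_{t,i}}\le e^{136\eta\mathbb EV}$ for $i=1,2,3$. For $i=2,3$, this also uses convexity of the square and Hölder's inequality over $s\in P_t$. Next, $e^{-z}\le1-\frac58z$ on $[0,1]$ gives $\mathbb Ee^{-8V/5}\le e^{-\mathbb EV}$. Hölder's inequality with four factors now bounds the last display by $\exp((103\eta-\frac14)\mathbb EV)\le1$. This proves (6).

Since $\Lambda_t(r^*)=1$, Lemma 6 applies with the uniform prior and $M=|\mathcal F|$. With probability at least $1-\delta$,
$$\sum_t\Phi_t(g_t)\le500\log(|\mathcal F|/\delta).\tag{7}$$

**Step 2: evaluating old estimates on new contexts.** Let $\zeta_1=0$, and for $t\ge2$ let
$$\zeta_t=\operatorname{avg}_{s\in P_t}\big[L_s(X_t,g_s)-\ell_s(g_s)\big].$$
The functions $g_s$ here are determined before step $t$. Lemma 2, convexity and Hölder's inequality give
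$$\log\mathbb E\big[e^{k\zeta_t^2/(66\Gamma)}\mid\text{past}\big]\le\tfrac{34}{66}\operatorname{avg}_{s\in P_t}\bar v_s(g_s).$$
Each $s$ has total weight at most $2$ in these averages. By Markov's inequality for the resulting supermartingale, with probability at least $1-\delta$,
$$\sum_tk\zeta_t^2/\Gamma\le68\sum_s\bar v_s(g_s)+66\log(1/\delta).$$
Together with (7), this shows that with probability at least $1-2\delta$,
$$\Psi:=\sum_t\big(\Phi_t(g_t)+k\zeta_t^2/\Gamma\big)\le C\log(|\mathcal F|/\delta).\tag{8}$$
The remaining steps are deterministic. From now on $W_t,W'_t,U_{t,i}$ are evaluated at $g_t$.

**Step 3: the error within an epoch.** Let $J=\lfloor\log_2T\rfloor$. Define epoch offsets by
$$\tau b_0=L_1(X_1,g_1),\qquad\tau b_j=\operatorname{avg}_{s\in I_{j-1}}[\tau c_s+\ell_s(g_s)]\quad(1\le j\le J).$$
Line 5 of the algorithm then reads
$$\tau c_t=\tau b_j+\zeta_t-\bar L_t(X_t,g_t)\qquad(t\in I_j).\tag{9}$$
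Induction on line 5 gives $|c_t|\le jB$ for $t\in I_j$. Hence $|b_J|\le B\max\{1,J\}\le B_T$.

The level $\bar L_t(X,g)$ is a weighted average in which arm $i$ has weight at most $2\gamma\,p_t(X)_i/k$. By Jensen's inequality, every super arm $S$ satisfies
$$\sum_{i\in S}\big(g(x_i)-\bar L_t(X,g)\big)^2\le2\gamma\,W(S,p_t(X);X,g).\tag{10}$$
Let $e_{t,i}=r_t(x_{t,i})+c_t-r^*(x_{t,i})$, and let $j(t)$ be the epoch of $t$. By (9),
$$\tau(e_{t,i}-b_{j(t)})=g_t(x_{t,i})-\bar L_t(X_t,g_t)+\zeta_t .$$
Thus (10) gives
$$\tau^2\sum_t\sum_{i\in S_t}(e_{t,i}-b_{j(t)})^2\le\sum_t(4\gamma W_t+2k\zeta_t^2)\le4\Gamma\Psi.\tag{11}$$

**Step 4: the drift between epochs.** For $j<J$, equation (9) gives $\tau(b_{j+1}-b_j)=\operatorname{avg}_{t\in I_j}d_t$, where $d_t=\ell_t(g_t)-\bar L_t(X_t,g_t)+\zeta_t$. Omitting the argument $g_t$,
$$d_t=[\ell_t-L_t(X'_t)]+[L_t(X'_t)-\bar L_t(X'_t)]+[\bar L_t(X'_t)-\bar\ell_t]+[\bar\ell_t-\bar L_t(X_t)]+\zeta_t .$$
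By Jensen's inequality and (10), the square of the second bracket is at most $4\gamma^2W'_t/k$. The squares of the other three brackets are $\Gamma U_{t,i}/k$. Hence $\sum_tkd_t^2\le20\Gamma\Psi$, and
$$\tau^2k\sum_{j<J}2^j(b_{j+1}-b_j)^2\le20\Gamma\Psi .$$
Moreover,
$$2^{j/2}|b_j-b_J|\le\sum_{i=j}^{J-1}2^{-(i-j)/2}\cdot2^{i/2}|b_{i+1}-b_i| .$$
Young's convolution inequality, with $(1-2^{-1/2})^{-2}<12$, now gives
$$\tau^2k\sum_{j\le J}2^j(b_j-b_J)^2\le240\Gamma\Psi .$$
Combining this with (11) yields $\tau^2\sum_t\sum_{i\in S_t}(e_{t,i}-b_J)^2\le488\Gamma\Psi$. By (8), the lemma holds with $b=b_J$. ∎

### C.4 PROOF OF THEOREM 1

Let $\delta_0=\delta/5$. Let $\mathbb Q$ be the law of a run of SimCDB, and let $\mathcal E$ be the event $\sum_t\Delta_{r^*}(S_t;X_t)>R$.

**The regret of $\mathcal A$ in the simulation.** For a fixed $b\in[-B_T,B_T]$, let $\mathbb P^b$ be the law obtained when line 6 instead gives $r^*(x_{t,i})+b+\sigma\xi_{t,i}$. Under $\mathbb P^b$, the algorithm $\mathcal A$ faces the true semi-bandit problem, so $\mathbb P^b(\mathcal E)\le\delta'$. For this pair of laws, Lemma 7 has
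$$\chi_t=\sigma^{-2}\sum_{i\in S_t}(e_{t,i}-b)^2 .$$

Take a grid in $[-B_T,B_T]$ with spacing at most $\sigma/\sqrt{kT}$ and $M\le2+2B_T\sqrt{kT}/\sigma$ points. By Lemma 3, with probability at least $1-2\delta_0$, some grid point satisfies
$$\sum_t\chi_t\le\beta:=2+\frac{C\Gamma}{\kappa\sigma^2}\log\frac{|\mathcal F|}{\delta_0}.$$
Lemma 7 and a union bound over the grid give $\mathbb Q(\mathcal E)\le2\delta_0+M\sqrt{e^\beta\delta'}$. Since $B^2\le1/\kappa$, both $\log M$ and $\beta$ are $O((1+\Gamma/(\kappa\sigma^2))H)$. A sufficiently large constant in $\delta'$ therefore ensures $\mathbb Q(\mathcal E)\le3\delta_0$.

**The regret of the other super arms.** Let $\alpha_t=\Delta_{r^*}(\mathrm{Top}_t(X_t);X_t)$, and let $\rho_t$ be its mean given the history before step $t$. The dueling regret of step $t$ is $\frac12\Delta_{r^*}(S_t;X_t)+Y_t$. Here $Y_t\le\frac32kB$ is half the total gap of the other three super arms.

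Rounding preserves expected reward, so $Y_t$ has conditional mean $\frac12\rho_t+\operatorname{avg}_{s\in P_t}\rho_s$. These means sum to at most $\frac52\sum_t\rho_t+kB$. Apply Lemma 8 to $Y_t$ and to $\alpha_t$. With probability at least $1-2\delta_0$,
$$\sum_tY_t\le\tfrac52(1.1)^2\sum_t\alpha_t+CkB\log(1/\delta_0).$$
Outside $\mathcal E$, Lemma 1 gives $\sum_t\alpha_t\le2R+\frac92kB\log|\mathcal F|$. The total coefficient of $R$ is $\frac12+5(1.1)^2<7$. ∎

### C.5 PROOF OF COROLLARY 1

Constants in this proof may depend on $d,N,\Theta$ and the density bound. Take $\sigma=1$. Let $\mathcal A$ fit $\theta$ and an intercept by least squares and play the top $k$ arms under the estimate $\hat\theta_t$. It plays arbitrarily while the design is singular. Put $\phi(x)=(x,1)$ and $\iota=\log(2T/\delta)$.

For every unit vector $a$, each arm satisfies $\mathbb P(|a^\top\phi(x_i)|\le\epsilon)\le C\epsilon$. This follows from the density bound if the first $d$ coordinates of $a$ have norm at least $1/2$. Otherwise $|a^\top\phi|\ge1/3$ always. So with probability at least $1/2$, all $N$ arms have $|a^\top\phi(x_i)|\ge c$.

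Whichever arms are chosen, each round therefore adds a matrix with conditional mean at least $cI$ to the Gram matrix. Apply Azuma's inequality to the entries of the Gram matrix, and its sub-Gaussian version to $\sum\phi\,\xi$. With probability at least $1-\delta/2$, we get $\|\hat\theta_t-\theta\|^2\le C\iota/t$ for all $C\iota\le t\le T$.

If the estimation error is $\epsilon$, the gap of the chosen super arm is at most $2k\epsilon$. It is zero unless two arms have scores within $2\epsilon$, which has probability at most $C\epsilon$. The conditional expected gaps therefore sum to at most $C\iota\log(2T)$. By Lemma 8, $\mathcal A$ has regret $O(\iota\log(2T))$ with probability at least $1-\delta$, for every offset.

Finally, add a constant to make the scores nonnegative, and take $\mathcal F$ from a $1/(kT)$-net of $\Theta$. Then $\log|\mathcal F|=O(\log(2T))$. Theorem 1 and Remark 1 complete the proof. ∎

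## D PROOF OF THEOREM 2

Let $\epsilon=\sigma/\sqrt{kT}$. Put the uniform prior on pairs $\vartheta=(r,b')\in\mathcal F\times[-B_T-\epsilon,B_T+\epsilon]$. In each round the transformed algorithm does the following.

1. It obtains $S^1,S^2$ and their bijection from the dueling algorithm.
2. It plays $\mathrm{Round}(p)$, where $p=\frac12(\mathbf 1_{S^1}+\mathbf 1_{S^2})$.
3. It draws $\vartheta_t=(r_t,b'_t)$ with density proportional to the square root of the likelihood of all observations so far.
4. It returns independent preferences generated from $r_t$.

For a fixed $\vartheta$, let $e_i=r(x_i)+b'-r^*(x_i)-b$. The square root of the round's likelihood ratio is
$$\Lambda_t=\prod_{i\in\mathrm{Round}(p)}\exp\Big(\frac{e_i\xi_i}{2\sigma}-\frac{e_i^2}{4\sigma^2}\Big).$$
Each factor has mean $e^{-e_i^2/(8\sigma^2)}$ over the noise. By Lemma 4, the hypothesis of Lemma 6 holds with $\Phi_t=\sum_ip_i(1-e^{-e_i^2/(8\sigma^2)})$.

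Restrict the prior to $r=r^*$ and $|b'-b|\le\epsilon$. The noise terms in $\sum_t\log\Lambda_t$ average to zero over this interval, so Jensen's inequality gives
$$\int\prod_t\Lambda_t\,d\nu\ge\frac{e^{-1/4}\,\epsilon}{|\mathcal F|(B_T+\epsilon)}.$$
Lemma 6 now gives $\sum_t\Phi_t(\vartheta_t)=O_{B,\sigma}(H)$ with probability at least $1-\delta/3$.

Compare this run with one in which the preferences are generated from $r^*$. Evaluate $e_i$ at $\vartheta_t$. For a matched pair $(i,j)$, the two logits differ by $e_i-e_j$, and $|e_i-e_j|\le2B$. So
$$(e_i-e_j)^2\le\min\{4B^2,2e_i^2\}+\min\{4B^2,2e_j^2\}.$$
Arm $i$ occupies $2p_i$ positions, and $\min\{1,z\}\le2(1-e^{-z})$ for $z\ge0$. Hence (2) gives $\chi_t\le(4B^2+16\sigma^2)\Phi_t(\vartheta_t)$.

For large enough $C'$, Lemma 7 shows that the simulated dueling regret exceeds $R$ with probability at most $2\delta/3$. The conditional mean gap of $\mathrm{Round}(p)$ equals the dueling regret of that round. Lemma 8 completes the proof. ∎

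## E THEORETICAL ANALYSIS OF THE LOWER BOUNDS

Both proofs use the Bretagnolle–Huber inequality, $\int\min\{dP,dQ\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

### E.1 PROOF OF THEOREM 3

Let $\epsilon=(kT)^{-1/2}$, so that $\sqrt\epsilon\le1/16$ and $k\epsilon\le1$. Each group independently draws a uniform context from $\{1,2,3\}$, shared by its $k$ arms. The class consists of $r_+$ and $r_-$, where
$$r_\pm(1)=\tfrac12\pm\epsilon,\qquad r_\pm(2)=\tfrac12\mp\epsilon,\qquad r_\pm(3)=\tfrac14\pm\sqrt\epsilon .$$

**Numerical feedback.** For the first $n=\lceil C_0\log(2/\delta)/(k\epsilon)\rceil$ rounds, or until the horizon ends, play the group with the smaller context. Each round costs at most $2k\epsilon$, for a total of $O(\log(2/\delta))$.

Contexts 1 and 3 are each played with probability at least $1/9$ per round. For large $C_0$, both yield at least $kn/18$ observations with probability at least $1-\delta/2$. The difference of their sample means is then Gaussian with variance at most $36/(kn)$, and it does not involve the offset. Its two possible means differ by $2\sqrt\epsilon-2\epsilon\ge\sqrt\epsilon$. The midpoint test thus errs with probability at most $\delta/2$. Afterwards, play optimally for the selected score function.

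**Preference feedback.** Only pairs with different contexts are informative. Under $r_+$, such a pair contributes half its score difference to the regret.

- A pair with contexts 1 and 2 costs $\epsilon$. By (3), it contributes at most $2\epsilon^2$ to the KL divergence.
- A pair with exactly one context equal to 3 costs at least $1/16$. Its two logits differ by at most $4\sqrt\epsilon$, so it contributes at most $2\epsilon$.

The chain rule gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le32\epsilon\,\mathbb E_+Reg_T$. If $\mathbb E_+Reg_T\ge1/\epsilon=\sqrt{kT}$, we are done. Otherwise the two laws of the history before any round have overlap at least $e^{-32}/2$.

Independently of that history, the groups draw the contexts 1 and 2, in some order, with probability $2/9$. In such a round, the regrets of any action under $r_+$ and $r_-$ sum to $2k\epsilon$. Therefore
$$\mathbb E_+Reg_T+\mathbb E_-Reg_T\ge\tfrac29e^{-32}k\epsilon T=\tfrac29e^{-32}\sqrt{kT}.\qquad∎$$

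### E.2 PROOF OF THEOREM 4

We define scores in $[-1,1]$; adding $1$ places them in $[0,2]$. Let $\epsilon=T^{-1/2}=n^{-2}$. Arms 1 to 4 have fixed, distinct contexts. With probability $n/(4T)$, arm 5 carries a uniform *label* $(x,x')\in\mathbb F_2^n\times\mathbb F_2^2$. Otherwise it is *blank*.

Define $\varphi:\mathbb F_2^2\to\mathbb R$ by $\varphi(0)=\log\frac{11}5$ and $\varphi=\log\frac79$ elsewhere. For a uniform argument, $\mu(\varphi)-\frac12$ is uniform on the list $(3,-1,-1,-1)/16$ and has mean zero. In contrast, $\varphi$ itself has mean $\bar\varphi=\frac14\log\frac{3773}{3645}>0$.

A score function is specified by a sign $s$ and a matrix $M\in\mathbb F_2^{2\times n}$. Arms 1 and 2 have score $s\epsilon$, and arms 3 and 4 have score $-s\epsilon$. Arm 5 has score $0$ when blank, and $s\varphi(Mx+x')$ when labelled.

**Numerical feedback.** In labelled rounds, play $\{1,5\}$ and subtract the observation of arm 1 from that of arm 5. For every $M$, these differences are i.i.d. and sub-Gaussian with mean $s(\bar\varphi-\epsilon)$. For large $n$, the sign of the average of $O(\log(2/\delta))$ of them equals $s$ with probability at least $1-\delta/3$. Use this sign in all later blank rounds.

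By Chernoff bounds, each of the following also holds with probability at least $1-\delta/3$.

- The sign is chosen, or the horizon ends, within $O((T/n)\log(2/\delta))$ rounds. Each blank round until then costs at most $4\epsilon$.
- There are $O(n+\log(2/\delta))$ labelled rounds. Each costs at most $4$.

Since $\epsilon T/n=n$, the regret is $O(n\log(2/\delta))$.

**Preference feedback.** Draw $s$ and $M$ uniformly. By Markov's inequality, there are at most $n/2$ labelled rounds with probability at least $1/2$. Given this, their vectors $x$ are linearly independent with probability at least $1-2^{-n/2}$. Condition on any context sequence with both properties. The values $Mx+x'$ are then independent and uniform, so each is independent of the preceding history.

Consider the conditional law of a round's two preferences, given the history, the action and $s$. If $\epsilon$ were zero, this law would not depend on $s$. Indeed, arm 5 is compared with other arms at most twice, so only the first two moments of $\mu(s\varphi)-\frac12=s(\mu(\varphi)-\frac12)$ matter. These agree for the two signs.

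The four outcome probabilities are Lipschitz in $\epsilon$ and bounded below by an absolute constant. Each round therefore contributes $O(\epsilon^2)$ to the KL divergence between the two signs. The total is $O(T\epsilon^2)=O(1)$, so the two laws of the run have overlap at least $c$.

In a blank round, the regrets of any action under the two signs sum to $4\epsilon$. There are at least $T/2$ blank rounds. Hence on every run, the regret in blank rounds is at least $\epsilon T=n^2$ under one of the signs. Averaging over $s$, $M$ and the contexts shows that $Reg_T\ge n^2$ with probability at least $c$. The same then holds for some fixed $(s,M)$. ∎
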